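\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{A Short Proof of the Distortion Decomposition in Asymmetric
Multiple-Description Lattice Vector Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \O stergaard, Heusdens and Jensen which
splits the labeling cost of an asymmetric multiple-description lattice vector
quantizer into a centroid term and a weighted sum of pairwise squared distances.
The proof makes two substitutions in one elementary identity and subtracts the
results. It covers any dimension, any number of descriptions and any real weights
with nonzero sum. As a supplement, for independent losses with probabilities
strictly between zero and one and a decoder that averages, we bound the least cost
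of a shift-invariant labeling from above and below. The bounds agree
asymptotically for geometrically similar sublattices whose indices grow at
comparable rates.
\end{abstract}

\section{Introduction}
In multiple-description coding a source is represented by $K$ packets, and the
receiver forms an estimate from those that arrive. Lattice vector quantizers for
this purpose were designed for two descriptions in~\cite{vss,dsv} and for any
number of symmetric descriptions in~\cite{ojh06}. In~\cite{ohj05}, \O stergaard,
Heusdens and Jensen let the rates and loss probabilities differ between
descriptions. Their design rests on an exact decomposition of the expected
distortion, \cite[Theorem~III.1]{ohj05}, which is the one theorem of that paper
and is stated there without proof. A proof of about five pages appears
in~\cite[App.~I.1]{thesis}, and a version with general weights is proved
in~\cite[Theorem~1 and App.~A]{ohj10}.

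The decomposition has two classical relatives. When one description is received it
amounts to Lagrange's identity for a center of gravity, see~\cite{darboux}. In
general, its pairwise term is the variance of a linear estimate from a sample of
fixed size, in the form found by Sen~\cite{sen} and by Yates and
Grundy~\cite{yates}, so the theorem can also be deduced from their formula and a
bias--variance split.

In this paper we show that Lagrange's identity alone gives the whole theorem. We
apply it to the average of the received descriptions and to the weighted centroid,
and the unwanted terms cancel. The identity itself takes one line to derive. No
covariances, binomial counts or rearrangement lemmas are needed. The complete proof
is in Section~\ref{sec:cost} and uses no cited result.

The remainder of the paper is a supplement on which that proof does not depend.
In~\cite{ohj05} the theorem leads to an approximate distortion formula containing
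an expansion factor $\psi$. We prove bounds on the optimal labeling cost which,
under the growth condition~(\ref{eq:growth}) on the sublattice indices, give a
formula of the same form with an explicit constant. For symmetric descriptions this
constant is due to Huang and Wu~\cite{huang}. Its interpretation through a sphere
of dimension higher than that of the lattices, which we borrow, is due to Zhang
\emph{et al.}~\cite{zhang}.

\section{Preliminaries}
We follow the notation of~\cite{ohj05}. On $\mathbb{R}^L$ let
$\langle x,y\rangle=\frac1L x^Ty$ and $\|x\|^2=\langle x,x\rangle$. The central
quantizer is a full-rank lattice $\Lambda_c$ with cell volume $\nu$. The side
quantizers are sublattices $\Lambda_0,\dots,\Lambda_{K-1}$ of indices
$N_0,\dots,N_{K-1}$. They contain a common sublattice $\Lambda_\pi$, which has
index $N_\pi$ in $\Lambda_c$.

\subsection{Index assignments}
A \emph{labeling} is an injective map
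$\alpha:\Lambda_c\to\Lambda_0\times\dots\times\Lambda_{K-1}$ such that
$\alpha(\lambda_c+\lambda_\pi)=\alpha(\lambda_c)+\lambda_\pi$ for all
$\lambda_\pi\in\Lambda_\pi$, where the shift is added to every component. We write
$\alpha(\lambda_c)=(\lambda_0,\dots,\lambda_{K-1})$. The \emph{coset} of a point or
of a $K$-tuple is the set of its shifts by $\Lambda_\pi$. A sum over $\lambda_c$
takes one point from each of the $N_\pi$ cosets in $\Lambda_c$.

\subsection{Rate and distortion performance}
For a source $X$ with differential entropy $h(X)$ per component, the usual
high-resolution model gives the central distortion and side entropies as
\begin{equation}\label{eq:model}
d_c\approx G(\Lambda_c)\nu^{2/L},\qquad
R_i\approx h(X)-\tfrac1L\log_2(N_i\nu),
\end{equation}
where $G$ is the normalized second moment. For the sphere, $G(S_M)$ is defined by
the property that $u^Tu$ has mean $MG(S_M)W^{2/M}$ on the centered ball of volume
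$W$ in $\mathbb{R}^M$. Relations written with $\approx$ serve only to interpret the
results and enter no proof.

\section{Cost of a labeling function}
\subsection{Expected distortion}
Description $i$ is lost with probability $p_i$, independently of the others. The
set of received indices therefore equals $l\subseteq\{0,\dots,K-1\}$ with
probability $p(l)=\prod_{i\in l}(1-p_i)\prod_{i\notin l}p_i$. If $0<|l|<K$, the
decoder outputs the average of the received points. In the model of~\cite{ohj05}
the distortion is then $d_c$ plus the mean squared distance from $\lambda_c$ to
this average.

Let $\mathcal{L}$ be the family of all $l$ with $|l|=\kappa$. Let $\mathcal{L}_i$
consist of those members that contain $i$, and $\mathcal{L}_{i,j}$ of those that
contain both $i$ and $j$. The sums of $p(l)$ over these families are denoted by
$p(\mathcal{L})$, $p(\mathcal{L}_i)$ and $p(\mathcal{L}_{i,j})$.

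\subsection{Cost functional}\label{sec:cost}
We state the decomposition for a single $\lambda_c$. Summing it over $\lambda_c$
gives \cite[Theorem~III.1]{ohj05}. The hypothesis $p(\mathcal{L})\neq0$ is implicit
there, since the formula divides by $p(\mathcal{L})$.

\begin{theorem}\label{theo:main}
Let $1\leq\kappa\leq K$ and let $p(l)$, $l\in\mathcal{L}$, be real numbers with
$p(\mathcal{L})\neq0$. Then for all
$\lambda_c,\lambda_0,\dots,\lambda_{K-1}\in\mathbb{R}^L$,
\begin{equation*}
\begin{split}
\sum_{l\in\mathcal{L}}p(l)\Big\|\lambda_c-\frac1\kappa\sum_{i\in l}\lambda_i\Big\|^2
&=p(\mathcal{L})\Big\|\lambda_c-\frac{1}{\kappa p(\mathcal{L})}
\sum_{i}p(\mathcal{L}_i)\lambda_i\Big\|^2\\
&\quad+\frac1{\kappa^2}\sum_{i<j}
\left(\frac{p(\mathcal{L}_i)p(\mathcal{L}_j)}{p(\mathcal{L})}
-p(\mathcal{L}_{i,j})\right)\|\lambda_i-\lambda_j\|^2 .
\end{split}
\end{equation*}
\end{theorem}

\begin{IEEEproof}
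Put $a_i=\|\lambda_c-\lambda_i\|^2$ and $d_{ij}=\|\lambda_i-\lambda_j\|^2$, so that
$\langle\lambda_c-\lambda_i,\lambda_c-\lambda_j\rangle=\frac12(a_i+a_j-d_{ij})$.
Given real numbers $w_i$ with sum one, multiply this by $w_iw_j$ and sum over all
$i$ and $j$. The result is Lagrange's identity
\begin{equation}\label{eq:lagrange}
\Big\|\lambda_c-\sum_i w_i\lambda_i\Big\|^2=\sum_i w_ia_i-\sum_{i<j}w_iw_jd_{ij}.
\end{equation}
First take $w_i=1/\kappa$ for $i\in l$ and $w_i=0$ otherwise. Multiplying by $p(l)$
and summing over $l$ gives
\begin{equation}\label{eq:first}
\sum_{l\in\mathcal{L}}p(l)\Big\|\lambda_c-\frac1\kappa\sum_{i\in l}\lambda_i\Big\|^2
=\frac1\kappa\sum_i p(\mathcal{L}_i)a_i
-\frac1{\kappa^2}\sum_{i<j}p(\mathcal{L}_{i,j})d_{ij}.
\end{equation}
Next take $w_i=p(\mathcal{L}_i)/(\kappa p(\mathcal{L}))$. These sum to one because
every $l$ has $\kappa$ elements. Multiplying by $p(\mathcal{L})$ gives
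\begin{equation}\label{eq:second}
p(\mathcal{L})\Big\|\lambda_c-\frac{1}{\kappa p(\mathcal{L})}
\sum_i p(\mathcal{L}_i)\lambda_i\Big\|^2
=\frac1\kappa\sum_i p(\mathcal{L}_i)a_i
-\frac1{\kappa^2}\sum_{i<j}
\frac{p(\mathcal{L}_i)p(\mathcal{L}_j)}{p(\mathcal{L})}d_{ij}.
\end{equation}
Subtracting~(\ref{eq:second}) from~(\ref{eq:first}) proves the theorem.
\end{IEEEproof}

The cancellation occurs because the only term on the right of~(\ref{eq:lagrange})
that involves $\lambda_c$ is linear in $w$, and the second choice of $w$ is the
weighted mean of the first choices. Since the points are arbitrary, each
$\lambda_i$ may be replaced by a scalar multiple of itself, which gives the later
version \cite[Theorem~1]{ohj10}. Since the $p(l)$ are arbitrary, dependent losses
are covered as well.

\subsection{Combining several values of $\kappa$}\label{sec:combine}
From here on let $K\geq2$ and $0<p_i<1$ for all $i$. The centroid in
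Theorem~\ref{theo:main} depends on $\kappa$, whereas one labeling has to serve
every $\kappa$. We therefore fix a nonempty set
$\mathcal{K}\subseteq\{1,\dots,K-1\}$ and let $l$ range over all subsets with
$|l|\in\mathcal{K}$. For $x\in\mathbb{R}^L$ and
$z=(z_0,\dots,z_{K-1})\in\mathbb{R}^{LK}$ define
\begin{equation*}
F(x,z)=\sum_l p(l)\Big\|x-\frac1{|l|}\sum_{i\in l}z_i\Big\|^2,
\qquad
J(\alpha)=\frac1{N_\pi}\sum_{\lambda_c}F(\lambda_c,\alpha(\lambda_c)),
\end{equation*}
and put
\begin{equation*}
P=\sum_l p(l),\qquad m_i=\sum_{l\ni i}\frac{p(l)}{|l|},\qquad
b_{ij}=\frac{m_im_j}{P}-\sum_{l\ni i,j}\frac{p(l)}{|l|^2}\quad(i\neq j).
\end{equation*}
Then $\sum_i m_i=P$. The same subtraction, with $w_i=1/|l|$ on $l$ in the first
step and $w_i=m_i/P$ in the second, yields
\begin{equation}\label{eq:split}
F(x,z)=P\|x-c(z)\|^2+q(z),\qquad
c(z)=\frac1P\sum_i m_iz_i,\qquad q(z)=\sum_{i<j}b_{ij}\|z_i-z_j\|^2 .
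\end{equation}

In terms of the differences $y_i=z_i-z_0$ we have
$q=\sum_{i,j=1}^{K-1}B_{ij}\langle y_i,y_j\rangle$, where $B_{ij}=-b_{ij}$ for
$i\neq j$ and $B_{ii}$ is the sum of $b_{ij}$ over
$j\in\{0,\dots,K-1\}\setminus\{i\}$. The matrix $B$ is positive definite. Indeed,
$q(z)=F(c(z),z)\geq0$, and if $q(z)=0$ then all the averages in $F$ coincide.
Comparing two sets $l$ that differ by exchanging $i$ and $j$ then gives $z_i=z_j$.

\section{High-resolution analysis}
We now bound the least value of $J$. Let
$Q(\alpha)=N_\pi^{-1}\sum_{\lambda_c}q(\alpha(\lambda_c))$ be the pairwise part of
$J(\alpha)$, so that $Q(\alpha)\leq J(\alpha)$. Put $M=L(K-1)$ and
\begin{equation}\label{eq:D}
D=\Gamma\,\nu^{2/L}\prod_{i=0}^{K-1}N_i^{2/M},\qquad
\Gamma=(K-1)\,G(S_M)\,(\det B)^{1/(K-1)}.
\end{equation}
Let $\rho$ be the largest of the covering radii of
$\Lambda_0,\dots,\Lambda_{K-1}$ in the norm $\|\cdot\|$. It also bounds the
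covering radius of $\Lambda_c$. Let $\epsilon=\rho\sqrt P$.

The upper bound below uses the familiar device of matching the cells of two
partitions through their overlaps. It relies on Birkhoff's theorem~\cite{birkhoff}:
a nonnegative square matrix whose rows and columns all sum to one is a convex
combination of permutation matrices.

\begin{proposition}\label{prop:bounds}
Let $K\geq2$ and $0<p_i<1$ for all $i$. Every labeling satisfies
$\sqrt{Q(\alpha)}\geq\sqrt D-\epsilon$, and some labeling satisfies
$\sqrt{J(\alpha)}\leq\sqrt D+2\epsilon$.
\end{proposition}

\begin{IEEEproof}
The function $\sqrt F$ is a seminorm in $(x,z)$. Hence it changes by at most
$\epsilon$ if $x$ is moved by at most $\rho$, and also if every $z_i$ is moved by
at most $\rho$.

Let $\Omega$ be $\mathbb{R}^{LK}$ modulo shifts by $\Lambda_\pi$. Since
$c(z)=z_0+\sum_{i\geq1}m_iy_i/P$, the map $z\mapsto(c(z),y)$ preserves volume, and
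it identifies $\Omega$ with $(\mathbb{R}^L/\Lambda_\pi)\times\mathbb{R}^M$. For
$t\in\Lambda_0\times\dots\times\Lambda_{K-1}$ let $C(t)$ be the product of the
Voronoi cells of the $t_i$ in $\Lambda_i$. These sets have volume
$v=\prod_i(N_i\nu)$. Taking one for each coset of $K$-tuples gives a tiling of
$\Omega$, up to null sets.

Let $\mathcal{E}\subset\mathbb{R}^M$ be the sublevel set of $q$ of volume $v/\nu$,
and let $T=(\mathbb{R}^L/\Lambda_\pi)\times\mathcal{E}$, which has volume
$N_\pi v$. The substitution $u=(B^{1/2}\otimes I_L)y$ turns $q$ into $u^Tu/L$ and
$\mathcal{E}$ into a ball of volume $(\det B)^{L/2}v/\nu$. By the definition of
$G(S_M)$, the mean of $q$ on $T$ is $D$.

\emph{Lower bound.} A labeling uses $N_\pi$ distinct cosets of $K$-tuples, so their
cells form a set $U\subset\Omega$ of the same volume as $T$. As $T$ is a sublevel
set of $q$, the mean of $q$ on $U$ is at least $D$. For $z\in C(t)$ we have,
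by~(\ref{eq:split}),
\begin{equation*}
\sqrt{q(z)}\leq\sqrt{F(c(t),z)}\leq\sqrt{F(c(t),t)}+\epsilon=\sqrt{q(t)}+\epsilon .
\end{equation*}
Taking root mean squares over $U$ gives $\sqrt D\leq\sqrt{Q(\alpha)}+\epsilon$.

\emph{Upper bound.} Draw a uniform point of $T$, represented by the $z$ for which
$c(z)$ lies in the Voronoi cell of the origin in $\Lambda_\pi$. Let $x$ be the
point of $\Lambda_c$ nearest to $c(z)$, and let $t$ be the $K$-tuple with
$z\in C(t)$. Then $\sqrt{F(x,t)}\leq\sqrt{F(c(z),z)}+2\epsilon
=\sqrt{q(z)}+2\epsilon$, so
\begin{equation}\label{eq:random}
E[F(x,t)]\leq(\sqrt D+2\epsilon)^2 .
\end{equation}
For a coset $r$ of central points and a coset $s$ of $K$-tuples, let
$A_{rs}=N_\pi\Pr(x\in r,\,t\in s)$. The coset of $x$ is uniform, so each row of $A$
sums to one. A cell covers at most the fraction $1/N_\pi$ of $T$, so each column
sum $\sigma_s$ is at most one. Since $z$ is bounded, the number $n$ of nonzero
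columns is finite, and we keep only these. If $n>N_\pi$, append $n-N_\pi$ rows with
entries $(1-\sigma_s)/(n-N_\pi)$. Birkhoff's theorem now shows that $A$ is a convex
combination of the $0$--$1$ matrices of injective maps $r\mapsto s(r)$.

Let $f(r,s)$ be the least value of $F$ on $r\times s$. It is attained, because by
shift invariance we may fix the $K$-tuple and take a point of $r$ nearest to its
centroid. At least one of the injective maps satisfies
\begin{equation*}
\frac1{N_\pi}\sum_r f(r,s(r))\leq\frac1{N_\pi}\sum_{r,s}A_{rs}f(r,s)\leq E[F(x,t)].
\end{equation*}
For each $r$ choose $(x_r,t_r)\in r\times s(r)$ attaining $f(r,s(r))$, and set
$\alpha(x_r+\lambda_\pi)=t_r+\lambda_\pi$. This is a labeling, and
by~(\ref{eq:random}) it has the required cost.
\end{IEEEproof}

Now fix $K$, $L$, the $p_i$ and the shape of $\Lambda_c$, and let the $\Lambda_i$
be geometrically similar to $\Lambda_c$, as in~\cite{ohj05}. With
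$N_{\max}=\max_iN_i$, the radius $\rho$ is a constant times $(N_{\max}\nu)^{1/L}$.
Hence $\epsilon^2/D$ is a constant times $(N_{\max}^{K-1}/\prod_iN_i)^{2/M}$, and it
tends to zero if
\begin{equation}\label{eq:growth}
\frac{1}{N_{\max}^{K-1}}\prod_{i=0}^{K-1}N_i\to\infty .
\end{equation}
In that case Proposition~\ref{prop:bounds} gives $J(\alpha)/D\to1$ and
$Q(\alpha)/D\to1$ for optimal labelings, so the centroid term in~(\ref{eq:split})
is negligible. Condition~(\ref{eq:growth}) holds when the indices tend to infinity
with bounded ratios. It is stronger than the condition in
\cite[Proposition~IV.2]{ohj05}, which asks only that the same quotient exceed one.

Take $\mathcal{K}=\{1,\dots,K-1\}$ and $\hat p=1-\prod_ip_i$.
Under~(\ref{eq:growth}), the model of~\cite{ohj05} gives for a zero-mean source the
total expected distortion
\begin{equation}\label{eq:total}
d_a\approx\hat p\,G(\Lambda_c)\nu^{2/L}+E[\|X\|^2]\prod_{i=0}^{K-1}p_i
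+\Gamma\,\nu^{2/L}\prod_{i=0}^{K-1}N_i^{2/M}.
\end{equation}
This is \cite[Eq.~(9)]{ohj05} with $\Gamma$ in place of the constant
$\psi^{2/L}G(S_L)\hat\beta$ used there. We neither use nor assert the approximation
of \cite[Proposition~IV.1]{ohj05}, by which all pairs of descriptions are equally
far apart on average.

\section{Optimal quantizers}
If the side entropies sum to $R^*$, then~(\ref{eq:model}) fixes
$v=\prod_i(N_i\nu)\approx2^{L(Kh(X)-R^*)}$. Since $D=\Gamma(v/\nu)^{2/M}$, the
right side of~(\ref{eq:total}) depends on the side entropies only through their
sum. This is the freedom in distributing bits that was found in~\cite{ohj05}. For
fixed $v$, differentiation shows that the right side of~(\ref{eq:total}) is least
at
\begin{equation*}
\nu=v^{1/K}\left(\frac{\Gamma}{(K-1)\,\hat p\,G(\Lambda_c)}\right)^{M/(2K)},
\end{equation*}
which is \cite[Eq.~(13)]{ohj05} after the same change of constant. This step treats
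the indices as real numbers. For an actual choice of sublattices, the error made in
replacing the optimal labeling cost by $D$ is bounded by
Proposition~\ref{prop:bounds}.

\section{Results}
We close by comparing $\Gamma$ with two known cases. For $K=2$ we have $M=L$ and
$\Gamma=G(S_L)b_{01}$, where $b_{01}=p(\{0\})p(\{1\})/P$. This is the constant
of~\cite{ohj05} with $\psi=1$.

For equal loss probabilities and $\mathcal{K}=\{\kappa\}$, every $b_{ij}$ equals
$b=P(K-\kappa)/(\kappa K^2(K-1))$. Then $\det B=K^{K-2}b^{K-1}$, and
\begin{equation*}
\frac{\Gamma}{P}=\frac{K-\kappa}{\kappa}\,K^{-K/(K-1)}\,G(S_{L(K-1)}),
\end{equation*}
in agreement with the symmetric results of~\cite{huang,zhang}.

\end{document}
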